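# Sharp Thresholds for Ollivier-Ricci Pruning of $k$-Nearest Neighbor Graphs in High Ambient Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The ORC-ManL algorithm of Saidi, Hickok and Blumberg uses Ollivier-Ricci curvature to remove shortcut edges from graphs built on noisy manifold samples. Its guarantees concern $\epsilon$-radius graphs, while its experiments use $k$-nearest neighbor graphs. We determine its behavior on the latter when the ambient dimension $D$ grows faster than the logarithm of the sample size $n$. Fix a closed $m$-manifold, take Gaussian noise with $\sigma^4D\log n$ tending to a finite limit, and suppose that $N=n(\sigma D^{1/4})^m$ is polynomially large. For $k=N^{\beta}$ with $\beta<1$, almost every edge has curvature tending to $-2$, $-1$ or $0$, with transitions at $\beta=1/5$ and $\beta=2/5$. For any curvature threshold in $(-1,0)$, the algorithm deletes almost every edge when $\beta<2/5$, even if the noise vanishes and there are no shortcuts. It deletes almost none when $\beta>2/5$. For $\beta\ge1/2$ and manifolds whose branch separation is small relative to their radius of curvature, we also find the exact limiting value of $\sigma^4D\log n$ up to which all shortcuts are removed. Truncating the noise below its typical norm moves the two transitions to $1/3$ and $1/2$.

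## 1 Introduction

Many methods of geometric data analysis see a point cloud only through its nearest neighbor graph. When the points are noisy samples from a manifold, this graph may contain shortcut edges, whose endpoints are close in space but far apart along the manifold. One such edge can change the inferred metric and topology.

Saidi et al. (2025a) proposed ORC-ManL to remove these edges. It sets aside the edges of low Ollivier-Ricci curvature (ORC), and then restores those whose endpoints are still joined by a short path. The supporting theory says that shortcuts become negatively curved as the noise vanishes, and that vertices acquire positively curved edges as the sample grows. That theory is for $\epsilon$-radius graphs with $\epsilon$ larger than the diameter of the noise, in a fixed ambient dimension. The experiments use $k$-nearest neighbor ($k$-NN) graphs, and the real datasets have dimension $50$ or more.

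We ask how far the guarantees extend to $k$-NN graphs in high ambient dimension, under the same sampling density. We find two obstructions. If $k$ is too small, almost every vertex has only negatively curved edges, and the algorithm erases the graph. If the noise is too large, some shortcuts stop being negatively curved. Between these obstructions the algorithm tolerates much more noise than the original theory allows.

### 1.1 Contributions

Our results are asymptotic. They assume a fixed closed manifold, $D/\log n\to\infty$, and per-coordinate noise of order at most $(D\log n)^{-1/4}$. They also assume that $N$, roughly the number of points that noise can confuse with a given point's nearest neighbors, is polynomially large. For Gaussian noise and $k=N^{\beta+o(1)}$ with $\beta<1$, we prove the following.

- The curvature of almost every edge tends to $-2$, $-1$ or $0$, with transitions at $\beta=1/5$ and $\beta=2/5$ (Theorem 3.1).
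- For curvature thresholds in $(-1,0)$, the fraction of edges deleted drops from $1-o(1)$ to $o(1)$ at $\beta=2/5$. With bounded $k$, every choice of the algorithm's parameters deletes almost everything (Theorem 3.2).
- For $\beta\ge1/2$ and sufficiently close branches, we find the sharp noise threshold for removing all shortcuts. The noise at this threshold has norm of order $(D/\log n)^{1/4}$ times the branch separation. For $\beta>2/3$ and a larger constant, some shortcuts have curvature tending to $+1$, the largest possible value (Theorem 3.3).

### 1.2 Related Work

**Graph Pruning.** The closest work is Saidi et al. (2025a). Its successor, Saidi et al. (2025b), proves that edges between components are negatively curved when random edges are added to a noiseless $\epsilon$-radius graph. Iwasaki et al. (2026) run the two-stage algorithm with a different curvature. We know of no earlier threshold for these algorithms on $k$-NN graphs in growing ambient dimension.

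**Ollivier-Ricci Curvature.** ORC is due to Ollivier (2009). Its continuum limits on geometric graphs are studied by van der Hoorn et al. (2020) and García Trillos & Weber (2023). Jost & Liu (2014) relate it to short cycles. Lin et al. (2011) and Bhattacharya & Mukherjee (2015) use matchings between neighborhoods to find the curvature plateaus of Erdős–Rényi graphs, with transitions at degrees $n^{1/3}$ and $n^{1/2}$. We borrow that strategy. Our graphs have dependent edges and, for Gaussian noise, degrees that differ by polynomial factors, which changes both exponents.

**High-Dimensional Noise.** El Karoui (2010) describes how high-dimensional noise shifts pairwise distances. The scale $D^{-1/4}$ at which it reorders neighbors appears in Abdullah et al. (2014) and Vandaele et al. (2021). The emergence of hubs, points that are near neighbors of many others, goes back to Newman et al. (1983) and Radovanović et al. (2010). Chen (2026) studies the norm of a Gaussian nearest neighbor when $D$ is proportional to $\log n$. Our contribution is the effect of these known phenomena on curvature and pruning.

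## 2 Background and Definitions

### 2.1 Manifolds and Noise

Fix a compact smooth submanifold $\mathcal M\subset\mathbb R^{d_0}$ without boundary, of dimension $m\ge1$. We view it inside $\mathbb R^{d_0}\times\{0\}\subset\mathbb R^D$. Its geodesic distance $d_{\mathcal M}$ is infinite between different components.

**Embedding Parameters.** Let $r_0$ be the least radius of curvature of a geodesic. The branch separation $s_0$ is the largest number for which $\|p-q\|<s_0$ implies $d_{\mathcal M}(p,q)\le\pi r_0$. Lemma 3 of Bernstein et al. (2000) gives
$$d_{\mathcal M}(p,q)\le\pi r_0\quad\Longrightarrow\quad\|p-q\|\ge\tfrac2\pi\, d_{\mathcal M}(p,q).\tag{1}$$

**Sampling.** As in Saidi et al. (2025a), the points $X_1,\dots,X_n\in\mathbb R^D$ are independent, with density proportional to
$$\exp\!\big(-\operatorname{dist}(x,\mathcal M)^2/2\sigma^2\big)\,\mathbf 1\{\operatorname{dist}(x,\mathcal M)\le\tau\}.$$

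### 2.2 Nearest Neighbor Graphs and Shortcuts

We draw an *arc* $i\to j$ if $X_j$ is among the $k$ nearest neighbors of $X_i$. The graph $G$ joins $i$ and $j$ if $i\to j$ or $j\to i$, so it has between $nk/2$ and $nk$ edges. Let $\Gamma(i)$ be the set of neighbors of $i$, and let $d_G$ be the hop distance.

Write $d_{\mathcal M}(i,j)$ for the geodesic distance between the nearest points of $\mathcal M$ to $X_i$ and $X_j$. Following Saidi et al. (2025a), an edge $ij$ is a *shortcut* if $d_{\mathcal M}(i,j)>(\pi+1)r_0$.

### 2.3 Ollivier-Ricci Curvature

For an edge $xy$, let $\mu_x$ and $\mu_y$ be uniform on $\Gamma(x)\setminus\{y\}$ and $\Gamma(y)\setminus\{x\}$. The curvature used by ORC-ManL is
$$\kappa(x,y)=1-W(\mu_x,\mu_y),$$
where $W$ is the $1$-Wasserstein distance for $d_G$. Points of the two supports are at most three hops apart, so $-2\le\kappa\le1$.

## 3 Method and Theoretical Results

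ORC-ManL has fixed parameters $\theta$ and $L\ge0$, and runs in two stages.

1. Form $G'$ by removing every edge with $\kappa\le\theta$.
2. Restore a removed edge if $G'$ contains a path of Euclidean length at most $L\epsilon$ between its endpoints.

In the original notation, $\theta=-1+4(1-\delta)$ and $L=\pi(\pi+1)(1-\lambda)/(2\sqrt{24\lambda})$. The default values give $\theta=-0.2$ and $L\approx13$. A $k$-NN graph has no prescribed radius, so we allow $\epsilon$ to be any number between its shortest and longest edge lengths, possibly depending on the edge.

We let $D,\sigma,\tau,k$ depend on $n\to\infty$, and define
$$R=\min\{\tau,\sigma\sqrt D\},\qquad N=n\,(RD^{-1/4})^m,\qquad \ell=R\Big(\frac{8\log N}{D}\Big)^{1/4}.$$
Here $R$ is the typical norm of the noise, and $\ell$ is the distance along $\mathcal M$ over which noise reorders neighbors. A ball of radius $\ell$ in $\mathcal M$ accounts for $N^{1+o(1)}$ sample points. We make three standing assumptions.

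1. (*Scale*) $D/\log n\to\infty$, $\ \liminf\log N/\log n>0$, and $\ell\to\ell_0\in[0,\infty)$.
2. (*Noise type*) Either $\liminf\tau/(\sigma\sqrt D)>1$, in which case we call the noise *Gaussian* and set $\gamma=\frac12$, or $\limsup\tau/(\sigma\sqrt D)<1$, in which case we call it *truncated* and set $\gamma=0$.
3. (*Degree*) $k\ge2$ and $\log k/\log N\to\beta\in[0,1)$.

All conclusions about the sample hold with probability tending to $1$. "Almost all" means all but an $o(1)$ fraction. The critical exponents are as follows.

| | $\beta_1=1/(3+4\gamma)$ | $\beta_2=1/(2+\gamma)$ |
|---|---|---|
| Gaussian noise | $1/5$ | $2/5$ |
| Truncated noise | $1/3$ | $1/2$ |

Our first theorem gives the curvature of a typical edge.

> **Theorem 3.1 (Curvature of Typical Edges).** Under the standing assumptions, almost all edges of $G$ satisfy
> $$\kappa=o(1)+\begin{cases}-2,&0\le\beta<\beta_1,\\-1,&\beta_1<\beta<\beta_2,\\ \ \ \,0,&\beta_2<\beta<1.\end{cases}$$

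This alone does not show that the algorithm fails, since a few surviving edges could let the second stage restore the rest. The next theorem rules that out.

> **Theorem 3.2 (Degree Threshold).** Under the standing assumptions:
>
> (a) ORC-ManL isolates almost all vertices and deletes almost all edges in each of these cases: $\beta<\beta_2$ and $\theta>-1$; $\ \beta=0$ and $\theta\ge-2$; $\ \theta>0$.
>
> (b) If $\beta>\beta_2$ and $\theta<0$, it keeps almost all edges.
>
> (c) If $\ell_0=0$, then $G$ has no shortcuts.

**Example.** Take the unit circle with $D=\lceil\log^2n\rceil$, $\sigma=1/D$ and $\tau=2/\sqrt D$. Then $\sigma,\tau\to0$ and $N=n^{1-o(1)}$, and there is nothing to prune. With its default parameters, ORC-ManL deletes almost every edge for $k=20$, and even for $k=\lfloor n^{0.39}\rfloor$. It keeps almost every edge for $k=\lfloor n^{0.41}\rfloor$. This does not contradict the $\epsilon$-radius theory, whose hypothesis $\epsilon>2\tau$ fails here. It shows that vanishing noise and a growing sample are not enough to extend that theory to $k$-NN graphs.

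We next raise the noise until shortcuts appear. Put
$$t=\sqrt{(1+\gamma)(1-\beta)},\qquad z_*=\frac t{1+\gamma},\qquad w_*=t-z_*.$$
Note that $\beta-z_*^2$ has the sign of $\beta-\beta_2$. For $\beta>\beta_2$ we have $t<1$, and we define
$$g_0=\sqrt{2(1+\gamma)}-t,\qquad g_1=\sqrt\beta-z_*,\qquad g_2=\max\Big\{g_1,\ \sqrt{1-(t-\sqrt\gamma)_+^2}-t\Big\}.$$

> **Theorem 3.3 (Noise Threshold).** In addition to the standing assumptions, suppose $\beta>\beta_2$, $\ell_0>0$ and $2(L+1)s_0\le r_0$. Let $g=s_0^2/\ell_0^2$.
>
> (a) $G$ has no shortcuts if $g>g_0$, and has shortcuts if $g<g_0$.
>
> (b) If $g>g_2$, every shortcut has $\kappa\le-1+o(1)$, and ORC-ManL with $\theta>-1$ deletes all shortcuts.
>
> (c) If $g<g_1$, some shortcut has $\kappa\ge-o(1)$, and ORC-ManL with $\theta<0$ keeps it.
>
> (d) If the noise is Gaussian and the Euclidean diameter satisfies $\operatorname{diam}(\mathcal M)^2/\ell_0^2<1/\sqrt2-t$, some shortcut has $\kappa=1-o(1)$.
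>
> Moreover $0<g_1\le g_2<g_0$, and $g_1=g_2$ when $\beta\ge1/2$.

The condition on $s_0/r_0$ keeps the search in the second stage from traveling around a fold of $\mathcal M$. It plays the role of the original $\epsilon$-radius criterion, and two close concentric circles satisfy it.

**Remark.** In the setting of Theorem 3.3, take Gaussian noise, $\beta\ge1/2$ and $\theta\in(-1,0)$. The algorithm deletes every shortcut and keeps almost all edges if
$$\lim\sigma^4D\log n<\frac{s_0^4}{8\big(\sqrt\beta-\sqrt{2(1-\beta)/3}\big)^2}.$$
It misses a shortcut if the inequality is strictly reversed. At this threshold $R/s_0$ has order $(D/\log n)^{1/4}\to\infty$, whereas the original theory requires $\tau<s_0/3$.

Here is an outline of where $2/5$ comes from. A point is selected as a neighbor partly because its noise has a small norm, and partly because its noise is aligned with that of the selecting point. Only the alignment has to be supplied again for a second selector. A neighbor of $x$ is therefore selected by another nearby point with probability about $N^{-z_*^2}$. One-hop transport between neighborhoods becomes possible when $kN^{-z_*^2}$ is large, and for Gaussian noise $z_*^2=\frac23(1-\beta)$. Full proofs are in Appendix A.

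## 4 Conclusion

In the high-dimensional regime studied here, ORC-ManL with a threshold in $(-1,0)$ needs $k$ to be at least a specific power of $N$. Once $k$ is large enough, it removes shortcuts between close branches at noise levels far beyond the original hypotheses.

Several cases remain open. For Gaussian noise with $2/5<\beta<1/2$, our bounds $g_1$ and $g_2$ need not agree. We do not settle the critical values of $\beta$ and $g$, the thresholds $\theta\in\{-1,0\}$ in general, or the regimes $D=O(\log n)$ and $\ell\to\infty$. Our positive result also permits the loss of a vanishing fraction of good edges.

## Appendix A: Proofs

After fixing notation, we deduce the theorems from four lemmas about curvature. Both rest on the propositions in Section A.4, which use nothing from Sections A.2 and A.3 and can be read first.

### A.1 Notation

The number $\eta>0$ is fixed and sufficiently small in terms of the other fixed parameters. Constants in $O(\eta)$ do not depend on $\eta$, while $c>0$ may. Terms $o(1)$ are deterministic, and are uniform over vertices and bounded parameter ranges. An estimate proved for every fixed $\eta$ yields one with error $o(1)$ by a diagonal argument.

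**Scores.** Write $X_i=(Y_i,Z_i)\in\mathbb R^{d_0}\times\mathbb R^{D-d_0}$ and $\omega_i=Z_i/\|Z_i\|$. Let $\zeta=\sqrt{2\log N/D}$, so that $\zeta\to0$ and $\ell^2=2R^2\zeta$.

The *weight* of $i$ is $w_i=(R^2-\|Z_i\|^2)/\ell^2$ for Gaussian noise, and $w_i=0$ for truncated noise. Accordingly, a weight level $\alpha$ ranges over $\Omega=\mathbb R$ or $\Omega=\{0\}$. Set
$$\Delta_{ij}=\frac{\|Y_i-Y_j\|^2}{\ell^2},\qquad z_{ij}=\frac{\langle\omega_i,\omega_j\rangle}\zeta,\qquad S_{ij}=w_j+z_{ij}-\Delta_{ij}.$$
Note that $\sqrt\Delta$ obeys the triangle inequality.

We draw the points from the conditioned law $\nu$ of Proposition 2, which changes probabilities by $O(1/n)$. We work on the event that all $|w_i|$ and $|z_{ij}|$, $i\neq j$, are at most a large constant $K$ (Propositions 2 and 3). By Proposition 5, every edge $ij$ satisfies
$$z_{ij}\ge t+\Delta_{ij}-\max\{w_i,w_j\}-o(1),\qquad \Delta_{ij}\le2K.\tag{2}$$
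The same proposition shows that, for $\beta>0$,
$$S_{ij}\ge t+\eta\quad\Longrightarrow\quad i\to j.\tag{3}$$

**Neighborhoods.** Call $x$ *ordinary* if $w_x\le\eta$. Almost all vertices are ordinary, by Proposition 2 and Markov's inequality. The following sets capture most neighbors of a vertex:
$$\begin{aligned}O_x&=\{j\ne x:\ \Delta_{xj}\le\eta,\ |w_j-w_*|\le\eta,\ z_{xj}\ge z_*-\eta\},\\ I_x&=\{j\ne x:\ \Delta_{xj}\le(w_x-t)_++\eta,\ w_j\le\eta,\ z_{xj}\ge t-w_x-\eta\}.\end{aligned}$$

**The Population Graph.** Write $i\Rightarrow j$ if $j\neq i$ and $X_j$ lies in the smallest ball about $X_i$ of $\nu$-measure $k/n$. Let $\Gamma^\circ(x)=\{j:x\Rightarrow j\text{ or }j\Rightarrow x\}$. Call $x$ *stable* if $\Gamma^\circ(x)$ and $\Gamma(x)$ differ in at most $\deg x/\log n$ elements. An arc $x\to y$ is *typical* if $x\Rightarrow y$, $x$ is ordinary, $y\in O_x$, and both endpoints are stable.

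**Conditioning.** For a set $J$ of at most two vertices, let $\mathcal F_J$ be generated by all $(Y_i,\|Z_i\|)$, together with $\omega_j$ and all $z_{ij}$ for $j\in J$. By rotation invariance, the radius defining $i\Rightarrow j$ depends only on $(Y_i,\|Z_i\|)$. Thus $\Gamma^\circ(x)$, $O_x$ and $I_x$ are $\mathcal F_J$-measurable for $x\in J$.

For $i\notin J$, project $\omega_i$ orthogonally to $\{\omega_j:j\in J\}$ and normalize. Given $\mathcal F_J$, these directions are independent and uniform. Let $z^J_{ab}$ be their inner products divided by $\zeta$. The removed components have length $O(\zeta)$, so $z^J_{ab}=z_{ab}+o(1)$.

**Quadratic Inequalities.** For $s>0$ and $\alpha\in\Omega$,
$$2\alpha_+^2+(s-\alpha)_+^2\ge\frac{s^2}{1+\gamma},\quad\text{with equality exactly at }\alpha=\frac{\gamma s}{1+\gamma}.\tag{4}$$
For $s=t$ the minimizer is $w_*$ and the minimum is $1-\beta$. Define
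$$\varphi(\alpha)=(t-\max\{\alpha,w_*\})_+^2,\quad\psi(\alpha)=(t-\alpha_+)_+^2,\quad u=\frac{2t^2}{1+2\gamma},\quad w_\sharp=\frac{2\gamma t}{1+2\gamma}.$$
Then for $\alpha\in\Omega$,
$$2\alpha_+^2+\psi\ge1-\beta,\qquad\alpha_+^2+\varphi\ge z_*^2,\qquad2\alpha_+^2+\varphi+\psi\ge u.\tag{5}$$
The first inequality follows from (4). For $\alpha\ge w_*$ we have $\varphi=\psi$, and $2\alpha^2+2\psi$ has its minimum $u\ge2z_*^2$ at $w_\sharp$. For $\alpha<w_*$ we have $\varphi=z_*^2$, and replacing $\alpha$ by $w_*$ decreases $2\alpha_+^2+\psi$. This gives the other two inequalities. Finally, $1+\beta-u$ has the sign of $\beta-\beta_1$.

### A.2 Theorems 3.1, 3.2 and 3.3

*Proof of Theorem 3.1.* For $\beta=0$, use Lemma A.1 and the fact that each vertex emits exactly $k$ arcs. For $\beta>0$, almost all arcs are typical by Proposition 7. Lemmas A.2 and A.4 then give the first two cases. For $\beta>\beta_2$, a typical arc has $\Delta_{xy}\le\eta$ and $w_y\le w_*+\eta\le t$. Lemma A.2 and Lemma A.3, with $g'=g_1/2$, give $\kappa=o(1)$. ∎

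*Proof of Theorem 3.2.* In each case of (a), Lemma A.1 or A.2 shows that almost all vertices are isolated in $G'$. The second stage restores no edge at such a vertex. Each remaining edge therefore comes from an arc emitted by one of $o(n)$ vertices, so only $o(nk)$ edges remain.

Part (b) follows from Theorem 3.1. For (c), inequality (2) and Proposition 2 show that the projections of the endpoints of any edge are $O(\ell)$ apart. This is eventually less than $s_0$. ∎

*Proof of Theorem 3.3.* Since $\ell_0>0$, we have $N=n^{1-o(1)}$. Up to $o(1)$, $\Delta_{ij}$ is the squared distance between the projections of $X_i$ and $X_j$, divided by $\ell_0^2$.

We first locate the places where shortcuts can form. For $s\in(s_0,r_0)$, the definition of $s_0$ gives $p,q\in\mathcal M$ with $\|p-q\|<s$ and $d_{\mathcal M}(p,q)>\pi r_0$. Suppose $d_{\mathcal M}(p,q)\le(\pi+1)r_0$, and let $p'$ be at distance $\pi r_0$ from $p$ on a shortest geodesic to $q$. Then (1) gives $\|p-q\|\ge\|p-p'\|-r_0\ge r_0$, a contradiction.

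Hence, for each $g'>g$, there are disjoint nonempty open sets $P,Q\subset\mathcal M$ such that vertices $i,j$ projecting into $P,Q$ satisfy
$$\Delta_{ij}\le g',\qquad d_{\mathcal M}(i,j)>(\pi+1)r_0.$$
Let $V_P,V_Q$ be these two sets of vertices. Each has size $\Theta(n)$.

**(a)** A shortcut arc $i\to j$ has $w_j+z_{ij}\ge t+g-o(1)$ by Proposition 5. Divide the weights into short intervals, and apply Propositions 2 and 3 and (4). The probability of this inequality is at most $N^{-(t+g)^2/(1+\gamma)+o(1)}$, which is $o(n^{-2})$ if $g>g_0$.

If $g<g_0$, choose $g'\in(g,g_0)$, and put $s=t+g'+\eta<\sqrt{2(1+\gamma)}$ and $\alpha=\gamma s/(1+\gamma)$. As $2\alpha^2<1$, there are $N^{1-2\alpha^2+o(1)}$ vertices $j\in V_Q$ with $w_j\ge\alpha$. Given $\mathcal F_\emptyset$, the events $z_{ij}\ge s-\alpha$, for these $j$ and $i\in V_P$, are pairwise independent. Their expected number is $N^{2-s^2/(1+\gamma)+o(1)}\to\infty$. By Chebyshev's inequality one of them occurs, and (3) makes that pair a shortcut.

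**(b)** Choose $g'\in(g_2,g)$. By (1), $\Delta_{ij}\le g'$ implies $d_{\mathcal M}(i,j)\le\pi s_0/2$. A union bound shows that all weights are at most $\sqrt\gamma+o(1)$. Since $(\sqrt\gamma-t)_+\le g_2$, every $j\in O_x\cup I_x$ has $\Delta_{xj}\le g'$.

Consider any edge with $d_{\mathcal M}(x,y)>3\pi s_0/2$. Then $\Delta_{ab}>g'$ for all $a\in O_x\cup I_x$ and $b\in O_y\cup I_y$. In particular these two sets are disjoint, and neither contains $x$ or $y$. We cover the edges $ab$ between them using (2), Proposition 4(c) with $J=\{x,y\}$, and Proposition 6(a).

- If $a\in O_x$, then $z_{ab}\ge z_*+g'-2\eta$. The number of vertices $b$ on such edges is at most $N^{\beta-(z_*+g')^2+O(\eta)}\deg y+N^{o(1)}=o(\deg y)$, since $g'>g_1$.
- Symmetrically, the edges with $b\in O_y$ involve $o(\deg x)$ vertices $a$.
- If $a\in I_x$ and $b\in I_y$, then $z_{ab}\ge t+g'-2\eta$. Also $|I_x|\le N^{1-(t-\sqrt\gamma)_+^2+O(\eta)}$. Since $g'>g_2$, these edges involve $o(\deg y)$ vertices $b$.

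Discard the vertices just counted. Propositions 6(b) and 1(a) give $\kappa(x,y)\le-1+o(1)$. This applies in particular to every shortcut.

For $\theta>-1$, it follows that every edge of $G'$ has $d_{\mathcal M}\le3\pi s_0/2$. All edge lengths agree up to a factor $1+o(1)$ by Proposition 5, so the endpoints of a restored edge are at most $L+1$ hops apart in $G'$. Their geodesic distance is at most $(L+1)\,3\pi s_0/2<\pi r_0$. Hence no shortcut is restored.

**(c)** Choose $g'\in(g,g_1)$, and put $s=t+g'+2\eta<t+g_1$. It suffices to find stable vertices $x\in V_P$ and $y\in V_Q$ with weights in $[0,\eta]$ and $z_{xy}\ge s-o(1)$. Indeed, (3) then makes $xy$ a shortcut, and Lemma A.3 applies to it.

For Gaussian noise, $V_P$ and $V_Q$ each contain $N^{1-o(1)}$ vertices with weights in $[0,\eta]$, and all of these are stable by Proposition 7. By Cauchy–Schwarz,
$$t+g_1=\sqrt\beta+\sqrt{(1-\beta)/6}\le\sqrt{7/6}<\sqrt2.\tag{6}$$
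Chebyshev's inequality supplies the pair as in (a).

For truncated noise, all weights vanish and $s<\sqrt\beta<1$. Proposition 4(d), with $J=\emptyset$, gives a measure on pairs with $z_{xy}\ge s-o(1)$ whose marginals are nearly uniform on $V_P$ and $V_Q$. Only $o(n)$ vertices are unstable, so some such pair has two stable endpoints.

**(d)** Let $\alpha=t+\operatorname{diam}(\mathcal M)^2/\ell_0^2+3\eta<1/\sqrt2$. Since $2\alpha^2<1$, there are $x\in V_P$ and $y\in V_Q$ of weight at least $\alpha$. Choose them using only $\mathcal F_\emptyset$. By (3), $j\to x$ whenever $z_{jx}\ge-\eta$, and likewise for $y$. Each such event has probability $1-o(1)$. Thus $xy$ is a shortcut whose endpoints are both adjacent to almost all vertices. Apply Proposition 1(b) with $r=0$.

**The constants.** We have $g_1>0$ since $\beta>z_*^2$. By (6) and the truncated case $t+g_1=\sqrt\beta$, we have $t+g_2<\sqrt2\le t+g_0$. For $\gamma=0$, both terms defining $g_2$ equal $\sqrt\beta-t$.

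For $\gamma=\frac12$ and $\beta\ge\frac12$, we have $t\le\sqrt3/2$. The function $t+g_1=\sqrt{1-2t^2/3}+t/3$ is concave, equals $1$ at $t=0$ and $t=6/7$, and exceeds $0.99$ at $t=\sqrt3/2$. It is therefore at least $1$ on $[0,6/7]$. On $[6/7,\sqrt3/2]$ it exceeds $0.99$, while $\sqrt{1-(t-1/\sqrt2)^2}\le\sqrt{1-0.15^2}<0.99$. Hence $g_2=g_1$. ∎

### A.3 Lemmata

We begin with subpolynomial $k$, where a first moment bound excludes short cycles.

> **Lemma A.1.** If $\beta=0$, almost all vertices lie on no cycle of length at most $5$. Every edge at such a vertex has $\kappa=-2$.

*Proof.* By (2), a neighbor $j$ of an ordinary vertex $x$ with $w_j>w_*+\eta$ must have $\Delta_{xj}\le2K$ and $z_{xj}\ge t-w_j-o(1)$. The minimum in (4) for $s=t$ is now $1$, and is attained only at $w_*$. So the expected number of such $j$ is at most $N^{-c}$. We may therefore restrict to ordinary $x$ whose neighbors all have weight at most $w_*+\eta$.

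Each vertex $v$ of an $r$-cycle through $x$, $r\le5$, has $\Delta_{xv}\le8K$. The expected number of choices of the other vertices subject to this condition is at most $N^{r-1+o(1)}$. Divide their weights into intervals of length $\eta$. By (2) and Propositions 2 and 3, up to a total error $O(\eta)$, each of these vertices lowers the exponent by $2(w_v)_+^2$, and each edge $ij$ lowers it by $(t-\max\{w_i,w_j\})_+^2$.

By (5), each of the two neighbors of $x$ costs at least $1$ together with its edge to $x$. The remaining costs are as follows.

- For $r=3$, the last edge costs at least $z_*^2$.
- For $r=4$, the opposite vertex, of weight $\alpha$, costs at least $2\alpha_+^2+2\varphi(\alpha)\ge2z_*^2$ together with its two edges.
- For $r=5$, two vertices remain. The one of larger weight costs at least $u$ together with its two edges. The other costs at least $z_*^2$ together with the last edge.

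The resulting exponents are at most $-z_*^2$, $\ 1-2z_*^2$ and $2-u-z_*^2$, up to $O(\eta)$. All are negative, because $(z_*^2,u)$ is $(\frac23,\frac32)$ or $(1,2)$. Markov's inequality proves the first claim.

A path of length at most $2$ from $\Gamma(x)\setminus\{y\}$ to $\Gamma(y)\setminus\{x\}$ would put the edge $xy$ on a cycle of length at most $5$. This proves the second claim. ∎

The next bound holds for every edge at an ordinary vertex. This is what prevents the second stage from repairing the graph.

> **Lemma A.2.** Let $\beta>0$. Every edge $xy$ with $x$ ordinary has $\kappa\le o(1)$. If $\beta<\beta_2$, every such edge has $\kappa\le-1+o(1)$.

*Proof.* Let $A=O_x\setminus\{y\}$ and $B=(O_y\cup I_y)\setminus(O_x\cup\{x\})$. By Proposition 6(b)–(d), these disjoint sets carry mass $1-o(1)$ under $\mu_x$ and $\mu_y$ respectively. Proposition 1(a) with $r=0$ gives the first claim.

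All weights in $A\cup B$ are at most $w_*+\eta$. By (2), an edge between the two sets needs $z_{ab}\ge z_*-2\eta$. By Proposition 4(c) with $J=\{x,y\}$, at most
$$N^{\beta-z_*^2+O(\eta)}\deg y+N^{o(1)}$$
vertices of $B$ lie on such edges. This is $o(\deg y)$ when $\beta<\beta_2$. Discard them and apply Proposition 1(a) with $r=1$. ∎

Above $\beta_2$, we construct a transport plan that uses single edges.

> **Lemma A.3.** Let $\beta>\beta_2$ and $0<g'<g_1$. Every edge $xy$ with stable endpoints, $x$ ordinary, $w_y\le t$ and $\Delta_{xy}\le g'$ has $\kappa\ge-o(1)$.

*Proof.* Let $J=\{x,y\}$, and consider the $\mathcal F_J$-measurable sets
$$A=(\Gamma^\circ(x)\cap O_x)\setminus J,\qquad B=\big(\Gamma^\circ(y)\cap(O_y\cup I_y)\big)\setminus J.$$
By stability and Proposition 6, both have at least $k/2$ elements, and their uniform measures are within $o(1)$ of $\mu_x$ and $\mu_y$.

Fix $s\in(z_*+g',\sqrt\beta)$. Proposition 4(d) gives a measure on pairs with $z_{ab}\ge s-o(1)$ whose marginals are nearly uniform on $A$ and $B$. Since $w_y\le t$, each such pair has
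$$S_{ba}\ge w_*-\eta+s-(\sqrt{g'}+2\sqrt\eta)^2-o(1)\ge t+\eta.$$
By (3) it is an edge. Apply Proposition 1(b) with $r=1$. ∎

It remains to locate the onset of two-hop transport. For Gaussian noise, the intermediate vertices have larger weight than a typical neighbor of either endpoint.

> **Lemma A.4.** Let $0<\beta<\beta_2$. All but $o(nk)$ typical arcs have $\kappa=-2+o(1)$ if $\beta<\beta_1$, and $\kappa\ge-1-o(1)$ if $\beta>\beta_1$.

*Proof.* For an ordered pair $(x,y)$, let $J=\{x,y\}$ and
$$A=(\Gamma^\circ(x)\cap O_x)\setminus J,\qquad B=(\Gamma^\circ(y)\cap I_y)\setminus(O_x\cup J).$$
For a typical arc, stability and Proposition 6(c),(d) show that both sets have at least $k/2$ elements, and that their uniform measures are within $o(1)$ of $\mu_x$ and $\mu_y$.

The event $x\Rightarrow y$ is $\mathcal F_J$-measurable and has probability $k/n$. Consequently, a failure whose conditional probability given $\mathcal F_J$ is at most $N^{-c}$ affects at most $nkN^{-c}$ typical arcs in expectation. We may ignore such failures.

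**Case 1: $\beta<\beta_1$.** By (2), a path $a,v,b$ with $a\in A$, $b\in B$ and $v\notin J$ satisfies
$$\Delta_{xv}\le4K,\qquad z^J_{av}\ge t-\max\{w_v,w_*\}-2\eta,\qquad z^J_{vb}\ge t-(w_v)_+-2\eta.$$
Let $T$ count the triples of distinct vertices satisfying these conditions. By Proposition 3,
$$\mathbb E[T\mid\mathcal F_J]\le|A||B|\,N^{O(\eta)}H_x,\qquad H_x=\sum_{v\ne x:\ \Delta_{xv}\le4K}N^{-\varphi(w_v)-\psi(w_v)}.$$
Proposition 2 and (5) give $\mathbb EH_x\le N^{1-u+o(1)}$. So $H_x\le N^{1-u+\eta}$ for almost all $x$, and the exceptions emit $o(nk)$ arcs.

This bound and the bound $|A|\le N^{\beta+O(\eta)}$ are $\mathcal F_J$-measurable events. When both hold, $\mathbb E[T\mid\mathcal F_J]\le|B|N^{-c}$, because $1+\beta<u$. By Markov's inequality we may assume $T\le|B|/\log n$.

Now discard the following vertices.

- From $B$, discard the endpoints of the triples counted by $T$.
- From $B$, discard the vertices adjacent to $A$. There are $o(\deg y)$ of them, by the proof of Lemma A.2.
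- From $B$, discard the neighbors of $x$, and from $A$ the neighbors of $y$. By (2) the edges involved have $z\ge z_*-2\eta$, so Proposition 6(d) bounds their numbers by $o(\deg y)$ and $o(\deg x)$.

The remaining sets are at hop distance at least $3$. Apply Proposition 1(a) with $r=2$.

**Case 2: $\beta>\beta_1$.** Let
$$C=\{v\notin A\cup B\cup J:\ \Delta_{xv}\le\eta,\ w_v\ge w_\sharp\}.$$
Proposition 4(b) gives $|C|\ge N^{1-2w_\sharp^2-\eta}$. Excluding $A\cup B$ is harmless: for Gaussian noise its weights are below $w_\sharp$, and for truncated noise its size is at most $N^{\beta+O(\eta)}$.

Put $s=t-w_\sharp+11\eta$. Say that $j\in A\cup B$ is *linked* to $v\in C$ if $z^J_{jv}\ge s$. This has conditional probability $p=N^{-s^2+o(1)}$. For a typical arc $\Delta_{jv}\le9\eta$, so every link is an edge by (3).

The quantity $1-2w_\sharp^2-(t-w_\sharp)^2$ equals $(9\beta-1)/8$ for Gaussian noise and $\beta$ for truncated noise, so it is positive. Also $2w_\sharp^2+2(t-w_\sharp)^2=u<1+\beta$. Hence, on the $\mathcal F_J$-measurable event that the three size bounds hold,
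$$|C|p\ge N^c,\qquad\min\{|A|,|B|\}\,|C|p^2\ge N^c.$$

Let $T_{ab}$ count the vertices of $C$ linked to both $a$ and $b$, and let $T_a=\sum_{b\in B}T_{ab}$. Given $\mathcal F_J$, the mean of $T_a$ is $|B||C|p^2$. Two paths $a,v,b$ and $a,v',b'$ form a tree unless $b=b'$ and $v\ne v'$, in which case they form a $4$-cycle. Proposition 3 therefore gives
$$\frac{\operatorname{Var}(T_a\mid\mathcal F_J)}{(|B||C|p^2)^2}\le\frac1{|C|p}+\frac{N^{o(1)}}{|B|}+\frac1{|B||C|p^2}\le N^{-c}.$$
The same holds with $A$ and $B$ exchanged.

Give the pair $(a,b)$ mass $T_{ab}/(|A||B||C|p^2)$. The marginals of this measure have expected $L^1$ distance at most $N^{-c/2}$ from the uniform measures on $A$ and $B$. By Markov's inequality we may assume both distances are $o(1)$. Apply Proposition 1(b) with $r=2$. ∎

### A.4 Propositions

The first proposition converts statements about paths into curvature bounds.

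> **Proposition 1.** Let $xy$ be an edge and $r\in\{0,1,2\}$.
>
> (a) If $\mu_x(A),\mu_y(B)\ge1-\xi$ and $d_G>r$ on $A\times B$, then $\kappa(x,y)\le-r+6\xi$.
>
> (b) If a nonnegative measure on pairs with $d_G\le r$ has marginals within $\xi$ of $\mu_x,\mu_y$ in $L^1$, then $\kappa(x,y)\ge1-r-9\xi$.

*Proof.* (a) Every coupling gives $A\times B$ mass at least $1-2\xi$.

(b) Scale down the rows that exceed $\mu_x$, and then the columns that exceed $\mu_y$. Mass at least $1-3\xi$ remains. Complete it to a coupling, at cost at most $3$ per unit of added mass. ∎

Next we separate the sampling density into independent coordinates.

> **Proposition 2.** For large $K$, we can condition a sample point on an event of probability $1-O(n^{-2})$ so that its law $\nu$ has the following properties.
>
> (a) The direction $\omega$ is uniform and independent of $(Y,\|Z\|)$, and $Y$ and $w$ are independent.
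>
> (b) $\operatorname{dist}(Y,\mathcal M)=o(\ell)$, and the projection onto $\mathcal M$ has density bounded above and below by positive constants. Consequently $n\,\mathbb P(\Delta_{ij}\le h\mid X_i)=N^{1+o(1)}$ for fixed $h>0$.
>
> (c) $\|Z\|^2=R^2-\ell^2(w+o(1))$ and $|w|\le K$.
>
> (d) For bounded $\alpha\in\Omega$, $\ \mathbb P(w\ge\alpha)\le N^{-2\alpha_+^2+o(1)}$, with equality when $2\alpha_+^2\le1$.

*Proof.* Put $r=\operatorname{dist}(Y,\mathcal M)$, $D'=D-d_0$ and $\bar\sigma=R/\sqrt D$. Then $\operatorname{dist}(X,\mathcal M)^2=r^2+\|Z\|^2$, and the scale assumption gives $\bar\sigma\sqrt{\log n}=o(\ell)$. For $h\ge1$, the volume of $\{r\le h\bar\sigma\}\subset\mathbb R^{d_0}$ is at most $O(h^{d_0})$ times that of $\{r\le\bar\sigma\}$.

*Gaussian noise.* First omit the cutoff $\tau$. Then $Y$ and $Z$ are independent, $Y$ has density proportional to $e^{-r^2/2\sigma^2}$, and $w=(D-\chi^2_{D'})/\sqrt{8D\log N}$. The moderate deviation principle (Dembo & Zeitouni, 1998, Theorem 3.7.1) gives
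$$\log\mathbb P\big(\pm(\chi^2_{D'}-D')\ge h\sqrt{2D'}\big)\sim-h^2/2\qquad\text{for }h\to\infty,\ h=o(\sqrt{D'}).$$
Taking $h\sim2\alpha\sqrt{\log N}$ yields the tail in (d) for $\alpha>0$. For $\alpha\le0$ the probability is at least $\frac12-o(1)$.

By these tails and the volume bound, the event $\{r\le K\sigma\sqrt{\log n},\ |w|\le K\}$ has probability $1-O(n^{-2})$. Conditioning on it preserves independence and (d). On this event $\operatorname{dist}(X,\mathcal M)=(1+o(1))\sigma\sqrt D<\tau$, so restoring the cutoff does not change the conditioned law.

*Truncated noise.* Let $v=\tau^2-r^2-\|Z\|^2\ge0$. The density of $(Y,v)$ is proportional to
$$e^{v/2\sigma^2}\big(1-(v+r^2)/\tau^2\big)_+^{D'/2-1}.$$
Since $\limsup\bar\sigma/\sigma<1$, this is at most $\exp(-c(v+r^2)/\bar\sigma^2)$. It is bounded below by a positive constant when $v,r^2\le\bar\sigma^2$. With the volume bound, we get $v+r^2\le K\bar\sigma^2\log n=o(\ell^2)$ with probability $1-O(n^{-2})$. Condition on this event. Then (c) holds with $w=0$, and (d) is trivial.

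In both cases $\nu$ is invariant under rotations of $Z$. The density of $Y$ depends only on $r$ and is supported in a shrinking tube in $\mathbb R^{d_0}$. The Jacobian of normal coordinates in that tube is $1+o(1)$, which gives the density bounds in (b). A ball of radius comparable to $\ell$ centered on $\mathcal M$ meets it in volume $\Theta(\ell^m)$, and $n\ell^m=N^{1+o(1)}$. ∎

The inner products are dependent, but we need them only along forests and cycles.

> **Proposition 3.** For independent uniform directions in dimension $D-O(1)$ and bounded $s$, we have $\mathbb P(z_{ij}\ge s)=N^{-s_+^2+o(1)}$. The variables $z_e$ along the edges of a forest are independent. For a cycle of fixed length and bounded $s_e$,
> $$\mathbb P(z_e\ge s_e\text{ for all }e)\le N^{-\sum_e(s_e)_+^2+o(1)}.$$

*Proof.* Represent a direction as a normalized standard Gaussian vector. Its norm is $(1\pm\eta)\sqrt D$ except with probability $e^{-cD}$, which is smaller than every power of $N$. The Gaussian tail estimate gives the first claim. Independence on a forest follows by removing leaves one at a time and using rotation invariance.

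For a cycle, choose a vertex $v$ with neighbors $a,b$, and condition on all other directions. The other edges form a path. Except with probability smaller than any prescribed power of $N$, we have $\langle\omega_a,\omega_b\rangle=O(\zeta)$.

Let $s_1,s_2$ be the positive parts of the two thresholds at $v$. If both vanish, the path bound suffices. Otherwise the two constraints imply
$$\langle s_1\omega_a+s_2\omega_b,\ \omega_v\rangle\ge(s_1^2+s_2^2)\,\zeta.$$
The first vector has squared norm $(1+o(1))(s_1^2+s_2^2)$, so this event has conditional probability $N^{-s_1^2-s_2^2+o(1)}$. ∎

These tails give counts that hold simultaneously throughout the sample.

> **Proposition 4.** For fixed $h>0$, let $F_i(\alpha,s)$ count the $j\ne i$ with $\Delta_{ij}\le h$, $w_j\ge\alpha$ and $z_{ij}\ge s$. Put $f=1-2\alpha_+^2-s_+^2$. Uniformly in $i$ and in bounded $\alpha\in\Omega$ and $s$:
>
> (a) $F_i(\alpha,s)\le N^{f_++o(1)}$.
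>
> (b) $F_i(\alpha,s)\ge N^{f-o(1)}$ if $f$ is bounded below by a positive constant.
>
> Next fix $s>0$. For each $J$, specify a bounded number of pairs $A,B$ of $\mathcal F_J$-measurable sets of vertices outside $J$. For all these pairs:
>
> (c) At most $|A||B|N^{-s^2+o(1)}+N^{o(1)}$ vertices $b\in B\setminus A$ have $z_{ab}\ge s$ for some $a\in A$.
>
> (d) If $|A|,|B|\ge N^{s^2+\eta}$, some probability measure on the pairs $(a,b)\in A\times B$ with $a\ne b$ and $z_{ab}\ge s-o(1)$ has marginals within $o(1)$ of uniform in $L^1$.

*Proof.* We use two Chernoff bounds. A binomial variable is at most twice its mean plus $\log^2n$. If its mean is at least $N^c$, it is $1+o(1)$ times its mean. Both statements fail with probability smaller than every power of $n$, so we can take union bounds over vertices and pairs.

Given $X_i$, the count $F_i(\alpha,s)$ is binomial, and Propositions 2 and 3 estimate its mean. This proves (a) and (b) on any finite grid of $(\alpha,s)$. Monotonicity gives the uniform statements.

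For (c), replace $z$ by $z^J$ and $s$ by $s-o(1)$. Condition on $\mathcal F_J$ and on the directions of $A$. The events for different $b\in B\setminus A$ are then independent, each with probability at most $|A|N^{-s^2+o(1)}$.

For (d), take the uniform measure on the pairs $a\ne b$ with $z^J_{ab}\ge s$, an event of probability $p=N^{-s^2+o(1)}$. Given $\mathcal F_J$, each row count and column count is binomial with mean at least $N^c$. So all row counts are $(1+o(1))|B|p$ and all column counts are $(1+o(1))|A|p$. ∎

We can now identify the score at which a neighbor is selected.

> **Proposition 5.** If $j$ is among the $2k$ nearest neighbors of $i$, then $S_{ij}\ge t-o(1)$. Every edge satisfies (2) and has length $(1+o(1))\sqrt2R$. If $\beta>0$, then (3) holds.

*Proof.* Proposition 2(c) and $\ell^2=2R^2\zeta$ give
$$\|X_i-X_j\|^2=2R^2-\ell^2\big(w_i+S_{ij}+o(1)\big).\tag{7}$$
Thus $i$ ranks the other points by decreasing $S_{ij}$, up to $o(1)$.

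Apply Proposition 4(b) with $h=\eta$, $\alpha=w_*$ and $s=z_*-\eta$. As $2w_*^2+z_*^2=1-\beta$, at least $N^{\beta+c}>2k$ points have $S_{ij}\ge t-2\eta$. This proves the first claim, and hence (2). The edge lengths follow from (7).

Now let $\beta>0$. A positive score forces $\Delta_{ij}\le2K$. Divide the weights into short intervals, and apply Proposition 4(a) and (4). At most $N^{\beta-c}<k$ points have $S_{ij}\ge t+\eta/2$. By (7), every point with $S_{ij}\ge t+\eta$ is therefore selected. ∎

The same counts describe the composition of every neighborhood.

> **Proposition 6.** Let $\beta>0$ and $e_x=1-(t-w_x)_+^2$. For all distinct $x,y$:
>
> (a) $\deg x=N^{\max\{\beta,e_x\}+o(1)}$, $\ |O_x|\le N^{\beta+O(\eta)}$, and $|I_x|\le N^{(e_x)_++O(\eta)}$.
>
> (b) All but $o(k)$ out-neighbors of $x$ lie in $O_x$. All but $o(\deg x)$ neighbors of $x$ lie in $O_x\cup I_x$.
>
> (c) If $x$ is ordinary, all but $o(\deg x)$ of its neighbors lie in $O_x$. If $w_x\ge w_*-\eta$, all but $o(\deg x)$ lie in $I_x$.
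>
> (d) Only $o(\deg y)$ vertices $j\in(O_y\cup I_y)\setminus\{x\}$ have $z_{xj}\ge z_*-2\eta$.

*Proof.* (a) By Proposition 5, an in-neighbor of $x$ has $\Delta_{xj}\le2K$ and $z_{xj}\ge t-w_x-o(1)$. Conversely, $\Delta_{xj}\le\eta$ and $z_{xj}\ge t-w_x+2\eta$ suffice for $j\to x$. By Proposition 4, the in-degree is at most $N^{(e_x)_++o(1)}$, with equality when $e_x\ge\beta$. The out-degree is $k$. The bounds on $|O_x|$ and $|I_x|$ follow from Proposition 4(a).

(b) For an out-neighbor $j$, the triple $(w_j,z_{xj},\Delta_{xj})$ is within $o(1)$ of the compact set
$$\{(\alpha,s,\Delta):\ \alpha\in\Omega,\ |\alpha|,|s|\le K,\ \Delta\ge0,\ \alpha+s\ge t+\Delta\}.$$
By (4), the function $2\alpha_+^2+s_+^2$ attains its minimum $1-\beta$ on this set only at $(w_*,z_*,0)$. At distance at least $\eta/2$ from that point it is at least $1-\beta+c$. Cover that region by finitely many small boxes and apply Proposition 4(a). Only $o(k)$ out-neighbors lie outside $O_x$.

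An in-neighbor outside $I_x$ has $w_j>\eta$ or $\Delta_{xj}>(w_x-t)_++\eta$. In the second case $z_{xj}\ge(t-w_x)_++\eta-o(1)$. In either case, Proposition 4(a) bounds their number by $N^{(e_x-\eta^2)_++o(1)}=o(\deg x)$.

(c) For truncated noise, $O_x=I_x$. For Gaussian noise, $z_*^2<1-\beta<t^2$. An ordinary vertex has $e_x\le1-(t-\eta)^2<\beta$, so its in-degree is at most $kN^{-c}$. If instead $w_x\ge w_*-\eta$, then $e_x\ge1-(z_*+\eta)^2$, so $|O_x|=o(\deg x)$.

(d) Apply Proposition 4(c) with $J=\{y\}$, $A=\{x\}$ and $B=O_y\cup I_y$. The count is at most $N^{-z_*^2+O(\eta)}\deg y+N^{o(1)}=o(\deg y)$. ∎

Finally, we justify replacing actual neighborhoods by population neighborhoods, which was needed for the conditioning in Lemmas A.3 and A.4.

> **Proposition 7.** Let $\beta>0$. Almost all vertices are stable, and almost all arcs are typical. For Gaussian noise, every ordinary vertex is stable.

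*Proof.* The number of $j$ with $i\Rightarrow j$ has distribution $\operatorname{Bin}(n-1,k/n)$. By Chernoff's bound it is within $k^{2/3}$ of $k$ for every $i$. The sets $\{j:i\Rightarrow j\}$ and $\{j:i\to j\}$ are nested, since both are initial segments in order of distance from $X_i$. They therefore differ in at most $k^{2/3}$ elements.

It follows that the degrees of the unstable vertices sum to at most $2nk^{2/3}\log n=o(nk)$. Every degree is at least $k$, so there are $o(n)$ unstable vertices. Together with Proposition 6(b) and the fact that almost all vertices are ordinary, this shows that almost all arcs are typical.

Lastly, $j\Rightarrow x$ implies that $x$ is among the $2k$ nearest neighbors of $j$. By Proposition 5, the in-degree upper bound in Proposition 6 therefore holds in the population graph too. For Gaussian noise and ordinary $x$, both in-degrees are at most $kN^{-c}$. Hence $\Gamma^\circ(x)$ and $\Gamma(x)$ differ in at most $k^{2/3}+2kN^{-c}\le\deg x/\log n$ elements. ∎
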